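# The Optimal Width of Simultaneous Confidence Regions for Off-Policy Evaluation: Horizon, Policy Mismatch and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how narrow a simultaneous confidence region (SCR) for a value function can be. The answer depends on the sample size $N$, the effective horizon $H=1/(1-\gamma)$, and the mismatch $\eta=\|P^\pi\|^2-1$, where $P^\pi$ is the transition operator of the target policy on $L^2$ of the data distribution. We consider states on a $d$-dimensional torus, bounded rewards, a Q-function in the unit Hölder ball of any smoothness $p>0$, and stationary, uniformly mixing data that cover all states and actions. Once $N$ exceeds a polynomial in the horizon and the mixing time, the minimax width is, up to constants,

$$\left\{H^2\,(1+H\eta)^{d/\min(p,2)}\,\frac{\log N}{N}\right\}^{p/(2p+d)}.$$

The eigenvalue condition behind the SCRs of Luo, Fan & Wu (2025) corresponds to the range $H\eta\lesssim1$. That condition can therefore be removed without changing the rate in $N$, but it marks the point at which the state dimension enters the exponent of the horizon. The lower bound holds even with known dynamics and a completely randomized behavior policy. The matching SCR needs to know neither $\eta$ nor the behavior policy.

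## 1 Introduction

Off-policy evaluation (OPE) uses data logged under one policy to learn the value of another. When decisions depend on the initial state, one wants a confidence statement that holds at all states together. Luo, Fan & Wu (2025) construct such SCRs from a sieve estimator of the Q-function, and show that they are wider than pointwise intervals by only a logarithmic factor.

Their theory fixes the discount factor $\gamma$ and rests on an eigenvalue condition, (A2)(i), inherited from Shi et al. (2021). This condition is restrictive at long horizons. Suppose that the behavior policy tosses a fair coin, the target policy tosses a biased coin, and $\gamma=0.99$. With stationary data, the condition fails unless the bias is below about $0.07$ (Remark 3.1). This leads to the following question:

*How far beyond the eigenvalue condition is simultaneous inference possible, and what is the smallest attainable width?*

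We answer it for Hölder Q-functions on the torus, with stationary, uniformly mixing data and full coverage.

### 1.1 Related work

The closest work falls into three groups.

(i) *Nonparametric rates.* Chen & Qi (2022) show that the sup-norm rate of Stone (1982) is minimax for Q-functions. They assume a bounded transition density, and their lower bound does not track $\gamma$. Duan, Wang & Wainwright (2024) obtain sharp horizon dependence for on-policy kernel estimation in $L^2$. Haußmann et al. (2026) find minimax exponents in $N$ for policy learning, including under deterministic dynamics.

(ii) *Lower bounds in the horizon.* Xi & Xie (2026) prove that $H^2$ is the right order for offline learning with a finite Bellman-complete class and bounded concentrability. Without completeness, Zanette (2021) shows that OPE with $d$ linear features can require order $H^{(d-1)/2}$ queries. His dynamics cancel the signal everywhere except on a small spherical cap. Our lower bound borrows this idea. What we add is the exact size of the cap when the dynamics must preserve the data distribution and have mismatch at most $\eta$.

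(iii) *Optimized weights.* Choosing linear weights to balance worst-case bias against variance, and analyzing them by duality, follows Donoho (1994). Applying such weights to the residuals of a pilot estimator follows Hirshberg & Wager (2021). Related OPE methods for a scalar policy value are due to Uehara et al. (2020) and Feng et al. (2021).

To our knowledge, no earlier work gives matching bounds on the width in terms of horizon, mismatch and dimension together.

### 1.2 Contributions

Let $\nu=\min(p,2)$. The following results hold for the class defined in Section 3.1.

1. Every honest SCR of small width $\varepsilon$ needs at least order $H^2(1+H\eta)^{d/\nu}\varepsilon^{-2-d/p}\log(1/\varepsilon)$ observations, however they are divided into trajectories.
2. One SCR attains this bound for all $\eta$ at once, provided $N$ exceeds an explicit polynomial in $H$ and the mixing time. It needs no eigenvalue condition and no transition density.
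3. In the same range of $N$, the optimal SCR is wider than the optimal pointwise interval by a factor of order $(\log N)^{p/(2p+d)}$, uniformly in $H$ and $\eta$.

Section 2 sets up the model. Section 3 states the results and the algorithm. Section 4 presents the example behind the lower bound, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Preliminaries

The state space is $\mathcal S=\mathbb R^d/\mathbb Z^d$, and the action space $\mathcal A$ has $m\ge2$ elements. The reward and the next state are drawn from a kernel that depends only on the current state and action. We observe $n$ independent trajectories of length $T$ under a behavior policy $b(a|s)$. The $N=nT$ transitions are listed trajectory by trajectory as

$$Z_u=(X_u,R_u,S_u'),\qquad X_u=(S_u,A_u),\qquad 1\le u\le N.$$

The target policy $\pi$ and the discount factor $\gamma\in[1/2,1)$ are known, and $H=1/(1-\gamma)$. For a function $F$ on $\mathcal S\times\mathcal A$, write

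$$F^\pi(s)=\sum_a\pi(a|s)F(s,a),\qquad P^\pi F(x)=\mathbb E\{F^\pi(S')\mid X=x\}.$$

If $r$ is the mean reward, the Q-function is the unique bounded solution of $Q=r+\gamma P^\pi Q$. The value function is $V=Q^\pi$.

Write $p=j+\sigma$ with $j$ an integer and $\sigma\in(0,1]$. The unit Hölder ball $\mathcal F$ consists of those $F$ such that, for each $a$, all partial derivatives of $F(\cdot,a)$ of order at most $j$ are bounded by one, and those of order $j$ are $\sigma$-Hölder with constant one. Set

$$\beta=\frac p{2p+d},\qquad \nu=\min(p,2),\qquad \nu_1=\min(p,1).$$

Fix $\alpha\in(0,1/4]$ and $c_0\ge2m$. The constants $c,C,N_0,\varepsilon_0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(d,p,m,c_0,\alpha)$.

## 3 Optimal simultaneous inference for OPE

An SCR is a pair of data-dependent functions $L\le U$, and its width is $\sup_s\{U(s)-L(s)\}$. It is *honest* over a class of problems if, for every member of the class,

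$$\mathrm P\{L(s)\le V(s)\le U(s),\ \forall s\in\mathcal S\}\ge1-\alpha .$$

The minimax width $W_N$ is the infimum of all $w$ such that some honest SCR has width at most $w$ with probability at least $1-\alpha$ throughout the class. We define $W_N^{\rm pt}$ in the same way for intervals covering $V(s_0)$ at one given state $s_0$.

### 3.1 The model class and the mismatch

For $\tau\ge H$ and $\eta\in[0,c_0]$, let $\mathcal M(H,\eta,\tau)$ be the class of problems satisfying the following conditions.

**(C1)** The behavior chain has an invariant density $\mu$ with $c_0^{-1}\le\mu\le c_0$, and each trajectory starts from $\mu$. From any state, the law of the chain after $t$ steps is within $2e^{-t/\tau}$ of $\mu$ in total variation. Also, $b(a|s)\ge c_0^{-1}$ for all $s,a$.

**(C2)** $|R|\le1$ and $Q\in\mathcal F$.

**(C3)** $\|P^\pi\|^2\le1+\eta$, where the operator norm is taken on $L^2(\mu\otimes b)$.

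**Remark 3.1.** Since $P^\pi1=1$, we have $\|P^\pi\|\ge1$. Jensen's inequality, Cauchy–Schwarz and stationarity give

$$\|P^\pi\|^2\le\sup_s\sum_a\frac{\pi(a|s)^2}{b(a|s)}=1+\sup_s\chi^2\{\pi(\cdot|s)\,\|\,b(\cdot|s)\}\le c_0. \tag{3.1}$$

Thus $\eta=c_0$ imposes no restriction. If neither policy depends on $s$, the first inequality is an equality, attained at $F=\pi/b$.

For stationary data, condition (A2)(i) of Luo, Fan & Wu says that $\|F\|^2-\gamma^2\|P^\pi F\|^2\ge\bar c\,|\theta|^2$ for every sieve function $F$ with coefficient vector $\theta$. Suppose that the sieves become dense in $L^2$ and that their Gram matrices have eigenvalues bounded away from zero and infinity. Then the condition holds with some fixed $\bar c>0$ if and only if $\gamma^2\|P^\pi\|^2<1$. With $\eta=\|P^\pi\|^2-1$, it therefore holds when $H\eta\le2$ and fails when $H\eta\ge6$.

### 3.2 The minimax width

The lower bound needs no relation between $N$ and $H$ beyond the one displayed.

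**Theorem 3.1.** *Let $0<\varepsilon\le\varepsilon_0$, and suppose that*

$$N\le c\,H^2(1+H\eta)^{d/\nu}\,\varepsilon^{-2-d/p}\log(1/\varepsilon). \tag{3.2}$$

*Then there is a problem in $\mathcal M(H,\eta,\tau)$ on which every SCR that is honest over this class has width at least $\varepsilon$ with probability at least $7/8-2\alpha$. The same holds for pointwise intervals if the factor $\log(1/\varepsilon)$ is deleted from (3.2).*

The upper bound is attained by Algorithm 1 in Section 3.3.

**Theorem 3.2.** *Suppose that $N\ge N_0$ and*

$$\tau H^{2+d/\nu_1}\log^3N\le N^\beta. \tag{3.3}$$

*For every $\eta\in[0,c_0]$ and every problem in $\mathcal M(H,\eta,\tau)$, with probability at least $1-\alpha$, the SCR of Algorithm 1 covers $V$ at all states and has width at most*

$$C\{H^2(1+H\eta)^{d/\nu}N^{-1}\log N\}^\beta .$$

*Its pointwise version satisfies the same bound without the factor $\log N$.*

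**Corollary 3.3.** *If $N\ge N_0$ and (3.3) holds, then over $\mathcal M(H,\eta,\tau)$,*

$$W_N\asymp\left\{\frac{H^2(1+H\eta)^{d/\nu}\log N}{N}\right\}^{\beta},\qquad W_N^{\rm pt}\asymp\left\{\frac{H^2(1+H\eta)^{d/\nu}}{N}\right\}^{\beta}.$$

Condition (3.3) holds eventually when $\gamma$ and $\tau$ are fixed. It also allows $H$ and $\tau$ to grow polynomially with $N$.

**Remark 3.2.** In the range of the eigenvalue condition, the optimal width grows like $H^{2p/(2p+d)}$, which is sublinear in $H$. For $\eta\asymp1$ and $p\le2$, it grows linearly. For $\eta\asymp1$ and $p>2$, it grows like $H^{(4p+dp)/(4p+2d)}$, which is superlinear. In this last case no method achieves "horizon times regression error", even though $(I-\gamma P^\pi)^{-1}$ has norm $H$ in the supremum norm.

**Remark 3.3.** The corollary is unchanged if (C3) is replaced by $\sup_s\chi^2\{\pi(\cdot|s)\|b(\cdot|s)\}\le\eta$. That class is smaller by (3.1), and it contains our example. Over $H$ steps, importance weights in that class can have second moment $(1+\eta)^H$. Smoothness reduces this exponential cost to $(1+H\eta)^{d/\nu}$, and no further.

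The following inequality is the source of the factor $1+H\eta$. It says that a function with a small Bellman residual cannot stay near its maximum on a large set.

**Proposition 3.4.** *Let $P$ be a Markov kernel on a finite measure space $(\Omega,\lambda)$ with $\|P\|^2_{L^2(\lambda)}\le(1+\eta)(1+1/H)$, and put $q=2(1+H\eta)$. Let $t>0$. If a bounded function $D$ satisfies $D\le t$ and $D-\gamma PD\le e$, then*

$$\lambda\{D\ge(1-1/q)t\}\le36H^2t^{-2}\|e\|^2_{L^2(\lambda)}.$$

A Hölder function of height $\varepsilon$ stays within a fraction $1/q$ of its maximum on a ball of radius of order $\varepsilon^{1/p}q^{-1/\nu}$. Comparing the volume of this ball with Proposition 3.4 gives the rate.

### 3.3 An SCR that attains the bound

Define

$$\ell=1/\lceil N^{1/(2p+d)}H^{1/\nu_1}\rceil,\qquad \varrho=N^{-\beta}/H .$$

Partition $\mathcal S$ into cubes $J$ of side $\ell$, and call each set $B=J\times\{a\}$ a *cell*. Take four consecutive blocks of $n_0=\lfloor N/4\rfloor$ transitions. Discard the second block, and call the others $I_1,I_2,I_3$.

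Let $\mathcal S_N$ be a grid with $\log|\mathcal S_N|\lesssim\log N$, fine enough that every $F\in\mathcal F$ changes by at most $N^{-\beta}$ between a state $s$ and its nearest grid point $[s]$. Put

$$z=4\sqrt{\log(4m|\mathcal S_N|/\alpha)},\qquad \delta_u(F)=R_u+\gamma F^\pi(S_u')-F(X_u).$$

Let $n_B$ be the number of $u\in I_2$ with $X_u\in B$, and define

$$(\hat A\Delta)_B=\frac1{n_B}\sum_{u\in I_2,\,X_u\in B}\{\Delta(X_u)-\gamma\Delta^\pi(S'_u)\}.$$

**Algorithm 1** (SCR with optimized cell weights)

**Input:** The data, $\pi$, $\gamma$, $p$ and $\alpha$. If some cell is unvisited in $I_1$ or in $I_2$, return $[-1,1]$.

**Step 1:** Choose $\tilde Q\in\mathcal F$ to minimize the largest absolute cell average of $\delta_u(\tilde Q)$ on $I_1$.

**Step 2:** For each $x\in\mathcal S_N\times\mathcal A$, choose weights $g^x=(g_B^x)$ that attain

$$\hat w(x)=\min_g\left[\sup_{\Delta\in2\mathcal F}\Big|\Delta(x)-\sum_Bg_B(\hat A\Delta)_B\Big|+z\Big(\sum_B\frac{g_B^2}{n_B}\Big)^{1/2}+\varrho\sum_B|g_B|\right]. \tag{3.4}$$

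**Step 3:** Set

$$\hat Q(x)=\tilde Q(x)+\sum_B\frac{g^x_B}{n_B}\sum_{u\in I_3,\,X_u\in B}\delta_u(\tilde Q).$$

**Output:** The SCR

$$\sum_a\pi(a|s)\hat Q([s],a)\ \pm\ \Big\{N^{-\beta}+\sum_a\pi(a|s)\hat w([s],a)\Big\}.$$

The pointwise version takes $\mathcal S_N=\{s_0\}$. The minimum in Step 1 exists by compactness of $\mathcal F$, and that in Step 2 by coercivity. Both problems are convex. Neither uses $b$, $\eta$ or $\tau$.

## 4 A least favorable example

The example has two actions, $a=\pm1$. One gently contracts the state toward a nearby center, and the other gently expands it. A fair coin balances the two exactly, while a biased coin creates a slow inward drift. For $m>2$, split one action into identical copies, sharing its probability equally among them under both policies.

**Policies.** Let $\zeta=\sqrt{\min(\eta,1)}$, $b(a|s)=1/2$ and $\pi(a|s)=(1+a\zeta)/2$. Then $\chi^2(\pi\|b)=\zeta^2$.

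**Radial maps.** For $|\theta|$ below a small constant,

$$G_\theta(y)=y\{1+\theta(1-y)\}^{\nu/d}$$

is a smooth increasing diffeomorphism of $[0,1]$. Denote its inverse by $f_\theta$. Put $\varphi(y)=(1-y)^k$ with $k=\lceil p\rceil+1$. Lemma A.1 shows that, for $\theta=c_1\zeta$ with $c_1$ a small constant,

$$\sum_a\frac{1+a\zeta}2\,\varphi(f_{a\theta}(y))=\varphi(y)\Psi(y),\qquad\text{where }\ \Psi(y)\ge1+c\zeta^2y. \tag{4.1}$$

Let $w=(C\varepsilon)^{1/p}$ with $C$ large. Place $2M$ disjoint balls of radius $w$ in $\mathcal S$, where $M\asymp w^{-d}$, and group them into $M$ pairs. Two points in paired balls are *twins* if they have the same position relative to their centers. In a ball with center $o$, write $y(s)=(|s-o|/w)^\nu$. Let $F_a$ move $s$ along its ray from $o$ so that $y(F_a(s))=f_{a\theta}(y(s))$. Outside the balls, $F_a$ is the identity.

**Transitions.** With probability $1-\gamma$, the next state is drawn uniformly from $\mathcal S$. Otherwise the state moves to $F_a(s)$. If this point lies in a ball and has coordinate $y$, it is then replaced by its twin with probability $\omega(y)$, where

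$$1-2\omega(y)=\min\{1,\ 1/(\gamma^2\Psi(y))\}.$$

**Rewards.** Let $\chi_j$ equal $+1$ on the first ball of pair $j$, $-1$ on the second, and $0$ elsewhere. For $1\le j\le M$, define

$$r_j(s,a)=\varepsilon\chi_j(s)\,\varphi(y)\{1-\gamma^2\Psi(y)\}_+,\qquad y=y(F_a(s)), \tag{4.2}$$

and let $r_0=0$. In problem $j$, conditionally on all states and actions, the rewards are independent signs with means $r_j(X_u)$.

Lemma A.2 shows that the value function of problem $j$ reaches $\varepsilon$. Yet $|r_j|\le2\varepsilon/H$, and $r_j$ vanishes outside a fraction $O\{(1+H\eta)^{-d/\nu}\}$ of the two balls. The drift carries the state toward this small cap, and observations elsewhere carry no information about the reward.

**Remark 4.1.** The example satisfies conditions (A1), (A2)(ii) and (A3) of Luo, Fan & Wu. The stationary density is uniform, two coupled copies of the chain merge at the first reset, and the rewards have conditional variance at least $3/4$. For sieves as in Remark 3.1, it satisfies (A2)(i) exactly when $\gamma^2(1+\zeta^2)<1$. Its transitions have a deterministic component, so Theorem 3.1 makes no claim about classes with a uniformly bounded transition density.

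## 5 Conclusion and future work

Under (C1)–(C3) and for sample sizes satisfying (3.3), simultaneous inference remains possible at the usual nonparametric rate beyond the eigenvalue condition. The cost in sample size is of order $(1+H\eta)^{d/\min(p,2)}$, and a single procedure attains it at every level of mismatch.

Several questions remain. We have not tried to optimize (3.3). Our upper bound uses the vanishing of the gradient at a maximum, so state spaces with a boundary may have a larger exponent when $p>1$. Finally, our SCR needs a known smoothness class, and its coverage is at least $1-\alpha$ rather than asymptotically equal to it.

---

# Supplementary material

Section A proves the lower bound. Section B proves Proposition 3.4, the upper bound and the corollary. Throughout, $\kappa=1+H\eta$.

## A Proof of Theorem 3.1

We first establish two lemmas about the example of Section 4.

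**Lemma A.1.** *If $c_1$ is small enough and $\theta=c_1\zeta$, then (4.1) holds.*

*Proof.* The map $(\theta,y)\mapsto f_\theta(y)$ is smooth on $[-\theta_0,\theta_0]\times[0,1]$ for a small constant $\theta_0$. It satisfies $f_\theta(0)=0$, $f_\theta(1)=1$ and $f_0(y)=y$. Hence

$$\psi(\theta,y)=\Big\{\frac{1-f_\theta(y)}{1-y}\Big\}^k=\Big\{\int_0^1f_\theta'(y+t(1-y))\,dt\Big\}^k$$

is smooth on the same rectangle, and $\psi(0,y)=\psi(\theta,0)=1$. The second identity gives $\partial_\theta^2\psi(\theta,0)=0$, so $|\partial^2_\theta\psi(\theta,y)|\le Cy$.

Implicit differentiation gives $\partial_\theta f_\theta(y)|_{\theta=0}=-(\nu/d)y(1-y)$, and so $\partial_\theta\psi(0,y)=(k\nu/d)y$. By Taylor's theorem,

$$\Psi(y):=\sum_a\frac{1+a\zeta}2\psi(a\theta,y)\ge1+(k\nu/d)\zeta\theta y-C\theta^2y.$$

Taking $c_1$ small proves the claim. ∎

**Lemma A.2.** *Problems $0,\dots,M$ belong to $\mathcal M(H,\eta,\tau)$. We have $V_0=0$. For $j\ge1$, $V_j$ equals $\varepsilon$ at the center of the first ball of pair $j$, and*

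$$\mathbb E\,r_j(X)^2\le CH^{-2}\kappa^{-d/\nu}\varepsilon^{2+d/p}. \tag{A.1}$$

*Proof.* **Stationarity and mismatch.** If $S$ is uniform on a ball, then $\mathrm P\{y(S)\le y\}=y^{d/\nu}$. Therefore

$$\mathrm P\{y(F_a(S))\le y\}=G_{a\theta}(y)^{d/\nu}=y^{d/\nu}\{1+a\theta(1-y)\}.$$

The average over $a=\pm1$ is $y^{d/\nu}$, and directions are unchanged. So under the behavior policy, $F_A(S)$ is uniform on $\mathcal S$ whenever $S$ is.

The twin swap preserves the uniform law, because its probability is the same at both twins. The reset also preserves it, and makes the total variation distance after $t$ steps at most $\gamma^t\le e^{-t/\tau}$. Starting each trajectory from the uniform law gives (C1). Condition (C3) follows from (3.1).

**The Q-function.** Put $Q_j(s,a)=\varepsilon\chi_j(s)\varphi(y(F_a(s)))$. By (4.1),

$$Q_j^\pi(s)=\varepsilon\chi_j(s)\varphi(y(s))\Psi(y(s)).$$

This function changes sign between twins and has integral zero. Hence, with $y=y(F_a(s))$,

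$$\gamma P^\pi Q_j(s,a)=\gamma^2\{1-2\omega(y)\}\,\varepsilon\chi_j(s)\varphi(y)\Psi(y)=\varepsilon\chi_j(s)\varphi(y)\min\{\gamma^2\Psi(y),1\}.$$

Comparing with (4.2) gives $Q_j=r_j+\gamma P^\pi Q_j$. So $Q_j$ is the Q-function of problem $j$. Since $\varphi(0)=\Psi(0)=1$, the value at the center is $\varepsilon$.

**Smoothness.** Extended by zero for $y>1$, the function $\varphi\circ f_{a\theta}$ has $\lceil p\rceil$ continuous derivatives, bounded uniformly in $\theta$. The function $v\mapsto|v|^\nu$ is locally Hölder of smoothness $p$, since it is a polynomial for $p\ge2$ and equals $|v|^p$ for $p<2$. The composition therefore has bounded Hölder norm. After rescaling, $Q_j(\cdot,a)$ has Hölder norm $O(\varepsilon w^{-p})$. This is at most one when the constant in $w$ is large, which proves (C2).

**Size of the reward.** Since $\Psi\ge1$, we have $|r_j|\le(1-\gamma^2)\varepsilon\le2\varepsilon/H$. If $r_j(s,a)\ne0$, then (4.1) gives $c\zeta^2y<\gamma^{-2}-1\le6/H$. Together with $y\le1$, this gives $y\le C/\kappa$. As $F_A(S)$ is uniform, it follows that $\mathrm P\{r_j(X)\ne0\}\le Cw^d\kappa^{-d/\nu}$. This proves (A.1). ∎

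*Proof of Theorem 3.1.* Let $\mathrm P_j$ be the law of the data in problem $j$, and let $\bar{\mathrm P}=M^{-1}\sum_{j\ge1}\mathrm P_j$. The states and actions have the same law in all problems, so

$$L_j=\frac{d\mathrm P_j}{d\mathrm P_0}=\prod_u\{1+R_ur_j(X_u)\}.$$

Condition on all states and actions. The $r_j$ have disjoint supports, so under $\mathrm P_0$ the $L_j$ are conditionally independent. Each has conditional mean one and conditional second moment at most $e^{Y_j}$, where $Y_j=\sum_ur_j(X_u)^2$.

By (A.1), $\mathbb EY_j\le\bar y:=CNH^{-2}\kappa^{-d/\nu}\varepsilon^{2+d/p}$. Markov's inequality gives $\mathrm P(Y_j>64\bar y)\le1/64$. For indices with $Y_j>64\bar y$, bound the conditional mean of $|L_j-1|$ by $2$. For the other indices, use the conditional variance of their sum. This yields

$$\mathrm{TV}(\mathrm P_0,\bar{\mathrm P})=\frac12\,\mathbb E_0\Big|\frac1M\sum_j(L_j-1)\Big|\le\frac1{64}+\frac12\Big(\frac{e^{64\bar y}}M\Big)^{1/2}.$$

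For $\varepsilon\le\varepsilon_0$, we have $M\ge8^4$ and $\log M\gtrsim\log(1/\varepsilon)$. With $c$ small, (3.2) gives $64\bar y\le\frac12\log M$. The total variation distance is then at most $1/8$.

Let $E$ be the event that the SCR covers the zero function and has width less than $\varepsilon$. On $E$ it covers no $V_j$ with $j\ge1$. Honesty gives $\bar{\mathrm P}(E)\le\alpha$, so $\mathrm P_0(E)\le\alpha+1/8$. Honesty under $\mathrm P_0$ then gives

$$\mathrm P_0(\text{width}<\varepsilon)\le2\alpha+1/8 .$$

For a pointwise interval, center the first ball of pair $1$ at $s_0$. We have $\mathrm{KL}(\mathrm P_1\|\mathrm P_0)\le\mathbb EY_1\le\bar y$. Without the logarithm, (3.2) makes $\bar y\le1/32$. Pinsker's inequality gives $\mathrm{TV}(\mathrm P_0,\mathrm P_1)\le1/8$, and the same argument applies. ∎

## B Proofs of the upper bounds

### B.1 Proof of Proposition 3.4

We test the inequality against a power of $D_+$, as in standard $L^q$ estimates for elliptic equations. Let $I=\int D_+^q\,d\lambda$. Since $q\ge2$, Jensen's inequality gives $(PD)_+^q\le\{P(D_+^{q/2})\}^2$. Therefore

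$$\int(PD)_+^q\,d\lambda\le\exp(\eta+1/H)\,I=\exp\{q/(2H)\}\,I.$$

By Hölder's inequality, $\gamma\le\exp(-1/H)$ and $H\ge2$,

$$\gamma\int D_+^{q-1}PD\,d\lambda\le\exp\{-1/(2H)\}\,I\le\Big(1-\frac1{3H}\Big)I.$$

Multiply $D-\gamma PD\le e$ by $D_+^{q-1}$ and integrate. Cauchy–Schwarz and $D\le t$ give

$$\frac I{3H}\le\int D_+^{q-1}e\,d\lambda\le(t^{q-2}I)^{1/2}\|e\|_{L^2(\lambda)}.$$

Thus $I\le9H^2t^{q-2}\|e\|^2_{L^2(\lambda)}$. Finally, $(1-1/q)^q\ge1/4$, so $I\ge\frac14t^q\lambda\{D\ge(1-1/q)t\}$. ∎

### B.2 Two lemmas

**Lemma B.1.** *Let $\Delta\in2\mathcal F$ and $\varepsilon=\|\Delta\|_\infty>0$. Then, for all $s,s',a$,*

$$|\Delta(s,a)-\Delta(s',a)|\le C\varepsilon\,(|s-s'|/\varepsilon^{1/p})^{\nu_1}.$$

*If $\Delta(s^*,a^*)=\varepsilon$, then also*

$$\Delta(s,a^*)\ge\varepsilon-C\varepsilon\,(|s-s^*|/\varepsilon^{1/p})^{\nu}.$$

*Proof.* Consider $v\mapsto\Delta(\varepsilon^{1/p}v,a)/\varepsilon$ on $\mathbb R^d$. It is bounded by one, and its top-order Hölder seminorm is at most two. Its Taylor polynomial at any point is therefore bounded by a constant on the unit ball around that point. By equivalence of norms on polynomials, all its derivatives of order less than $p$ are bounded by a constant.

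The function is thus $\nu_1$-Hölder with a bounded constant. This proves the first claim, and the second when $p\le1$. When $p>1$, its gradient is $(\nu-1)$-Hölder with a bounded constant and vanishes at a maximum. This proves the second claim. ∎

Let $x_B$ be the center of cell $B$. Since $\ell\le N^{-\beta/p}H^{-1/\nu_1}$, Lemma B.1 shows that for a large constant $\Lambda\ge8$ and every $\Delta\in2\mathcal F$,

$$\varepsilon=\|\Delta\|_\infty\ge\Lambda N^{-\beta}\quad\Longrightarrow\quad\max_B\sup_{x\in B}|\Delta(x)-\Delta(x_B)|\le\frac{\varepsilon}{16H}. \tag{B.1}$$

Define $\xi=\{\tau\log^2N/(N\ell^d)\}^{1/2}$. The definition of $\ell$ and (3.3) give

$$\xi\ge N^{-\beta},\qquad H^2\xi^2\le2^dN^{-\beta}/\log N. \tag{B.2}$$

In particular, $\ell^{-d}\le N$ for $N\ge N_0$. In the next lemma, $\mathbb Ef$ denotes the integral of $f$ under the stationary law of one transition.

**Lemma B.2.** *Assume (C1), (3.3) and $N\ge N_0$. Let $f$ map transitions to square matrices of order at most $mN$, scalars included. Suppose that, in operator norm, $\|f\|\le1$ and both $\|\mathbb Eff^\top\|$ and $\|\mathbb Ef^\top f\|$ are at most $c_0\ell^d$. Then for each $i\in\{1,2,3\}$, with probability at least $1-N^{-3}$,*

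$$\Big\|\sum_{u\in I_i}f(Z_u)-n_0\mathbb Ef\Big\|\le C\xi N\ell^d.$$

*For $i=2,3$, the function $f$ may depend on the data in $I_1$.*

*Proof.* We use the matrix Freedman inequality (Tropp 2011). Suppose that a martingale of $K\times K$ matrices has increments of norm at most $R$, and that its predictable row and column variations have norm at most $v$. Then its norm exceeds $t$ with probability at most $2K\exp\{-t^2/(2v+2Rt/3)\}$.

Let $k_0=1+\lceil3\tau\log N\rceil$, which is at most $n_0$ by (3.3). Let $\mathcal H_u$ be the history through $Z_u$, taken to be trivial for $u\le0$. By (C1), the law of $Z_u$ given $\mathcal H_{u-k_0}$ is within $2N^{-3}$ of the stationary law in total variation. If $f$ depends on $I_1$, the discarded block ensures that $f$ is $\mathcal H_{u-k_0}$-measurable for $u\in I_2\cup I_3$.

Within each residue class modulo $k_0$, the terms $f(Z_u)-\mathbb E\{f(Z_u)\mid\mathcal H_{u-k_0}\}$ are martingale differences with $R=2$ and $v\lesssim N\ell^d/k_0$. With probability at least $1-N^{-4}$, their sum has norm at most

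$$C\{(N\ell^dk_0^{-1}\log N)^{1/2}+\log N\}.$$

Adding over the $k_0$ classes gives $CN\ell^d(\xi+\xi^2)$. Replacing the conditional means by $\mathbb Ef$ costs at most $4N^{-2}$. Since $\xi\le1$, the lemma follows. ∎

### B.3 Proof of Theorem 3.2

Let $\epsilon_u=\delta_u(Q)$ and $\Delta_0=Q-\tilde Q\in2\mathcal F$. Then

$$\delta_u(\tilde Q)=\epsilon_u+\Delta_0(X_u)-\gamma\Delta_0^\pi(S'_u). \tag{B.3}$$

We have $|\epsilon_u|\le3$. Given $\mathcal H_{u-1}$ and $X_u$, the variable $\epsilon_u$ has mean zero and lies in an interval of length four.

**The good event.** Let $\mathbf e(X)$ be the indicator vector of the cell containing $X$. Let $\mathbf v(S')$ be the probability vector whose entry at $J\times\{a\}$ is $\pi(a|S')\mathbf 1_J(S')$. Define

$$f_B(Z)=\mathbf 1_B(X)\{\Delta_0(X)-\gamma\Delta_0^\pi(S')\}.$$

Apply Lemma B.2 to the following functions:

- $\mathbf 1_B(X)$ on all three blocks, for every $B$;
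- $\mathbf 1_B(X)\epsilon/3$ on $I_1$, for every $B$;
- $f_B/(2\|\Delta_0\|_\infty)$ on $I_2$ and $I_3$, for every $B$, with $0/0=0$;
- the matrix $\mathbf e(X)\mathbf v(S')^\top$ on $I_2$.

The matrix satisfies the moment conditions because $|\mathbf v|\le1$, $\mathbf v\mathbf v^\top\preceq\operatorname{diag}(\mathbf v)$, and both $S$ and $S'$ have density $\mu$. There are $O(N)$ functions, so all the bounds hold on an event $\mathcal E$ of probability $1-O(N^{-2})$.

Write $\mu_B=\mathrm P(X\in B)\asymp\ell^d$. On $\mathcal E$, the count of each cell $B$ in each block is

$$n_0\mu_B\{1+O(\xi)\}\asymp N\ell^d. \tag{B.4}$$

**The pilot.** On $\mathcal E$, all cell averages of $\epsilon_u$ on $I_1$ are $O(\xi)$. Since $Q$ is a candidate in Step 1, the same is true of $\delta_u(\tilde Q)$. By (B.3), it is also true of $\Delta_0(X_u)-\gamma\Delta_0^\pi(S_u')$.

Suppose that $\varepsilon=\|\Delta_0\|_\infty\ge\Lambda N^{-\beta}$, and consider a cell where $|\Delta_0|$ attains its maximum. By (B.1), the terms $\Delta_0(X_u)-\gamma\Delta_0^\pi(S_u')$ in that cell share a sign and have absolute value at least

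$$\varepsilon-\frac{\varepsilon}{8H}-\gamma\varepsilon=\frac{7\varepsilon}{8H}.$$

So $\varepsilon\lesssim H\xi$. Since $N^{-\beta}\le\xi$, we conclude in either case that

$$\|\Delta_0\|_\infty\lesssim H\xi. \tag{B.5}$$

**Coverage.** Fix $x\in\mathcal S_N\times\mathcal A$ and write $g=g^x$. Let $G$ equal $g_B/n_B$ on cell $B$, and put $\hat\sigma^2=\sum_Bg_B^2/n_B$. By (B.3),

$$\begin{aligned}\hat Q(x)-Q(x)={}&\Big\{\sum_Bg_B(\hat A\Delta_0)_B-\Delta_0(x)\Big\}+\sum_{u\in I_3}G(X_u)\epsilon_u\\&+\sum_B\frac{g_B}{n_B}\Big\{\sum_{u\in I_3}f_B(Z_u)-\sum_{u\in I_2}f_B(Z_u)\Big\}.\end{aligned}$$

We bound these three terms by the three terms of (3.4). The first bound is immediate, because $\Delta_0\in2\mathcal F$.

For the second, note that $G$ and $\hat\sigma$ are determined before $I_3$ begins. We may assume $\hat\sigma>0$. By Hoeffding's lemma,

$$\exp\Big\{t\sum G(X_u)\epsilon_u-2t^2\sum G(X_u)^2\Big\}$$

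is a supermartingale along $I_3$ for $t=\pm z/(8\hat\sigma)$. On $\mathcal E$, (B.4) gives $\sum_{u\in I_3}G(X_u)^2\le2\hat\sigma^2$. Therefore

$$\mathrm P\Big(\mathcal E\cap\Big\{\Big|\sum_{u\in I_3}G(X_u)\epsilon_u\Big|>z\hat\sigma\Big\}\Big)\le2e^{-z^2/16}=\frac{\alpha}{2m|\mathcal S_N|}.$$

For the third, both sums of $f_B$ are within $C\|\Delta_0\|_\infty\xi N\ell^d$ of $n_0\mathbb Ef_B$ on $\mathcal E$. By (B.4) and (B.5), the term is at most $CH\xi^2\sum_B|g_B|$ in absolute value. By (B.2), $CH\xi^2\le\varrho$ for $N\ge N_0$.

A union bound shows that, with probability at least $1-\alpha/2-O(N^{-2})\ge1-\alpha$, the event $\mathcal E$ holds and $|\hat Q(x)-Q(x)|\le\hat w(x)$ at every grid point. The choice of the grid extends coverage to all states.

**The empirical mismatch.** From now on we work on $\mathcal E$. Define a Markov matrix $\hat P$ on the cells by letting its row $B$ be the average of $\mathbf v(S_u')^\top$ over those $u\in I_2$ with $X_u\in B$. Let $\lambda$ give mass $n_B$ to cell $B$.

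For functions $F_1,F_2$ that are constant on cells, with norms and inner products in $L^2(\mu\otimes b)$,

$$\begin{aligned}\sum_Bn_BF_{1,B}(\hat PF_2)_B&=F_1^\top\Big\{\sum_{u\in I_2}\mathbf e(X_u)\mathbf v(S_u')^\top\Big\}F_2\\&=n_0\langle F_1,P^\pi F_2\rangle+O(\xi)\,n_0\|F_1\|\|F_2\|.\end{aligned}$$

The last step uses the matrix bound in $\mathcal E$ and $\mu_B\asymp\ell^d$. By (C3) and (B.4), $\|\hat P\|_{L^2(\lambda)}\le\sqrt{1+\eta}\,\{1+O(\xi)\}$. By (B.2), $H\xi$ is uniformly small for large $N$. Hence, for $N\ge N_0$,

$$\|\hat P\|^2_{L^2(\lambda)}\le(1+\eta)(1+1/H). \tag{B.6}$$

**Duality.** Let $\mathcal K$ be the set of triples $(\Delta,e,e')$ with

$$\Delta\in2\mathcal F,\qquad\|e\|_{L^2(\lambda)}\le z,\qquad\|e'\|_\infty\le\varrho,$$

where $e,e'$ are vectors indexed by cells. This set is convex and symmetric, and it is compact in the uniform norm. The objective in (3.4) equals

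$$\max_{\mathcal K}\Big\{\Delta(x)-\sum_Bg_B(\hat A\Delta-e-e')_B\Big\}.$$

The expression in braces is continuous, affine in $g$, and affine in $(\Delta,e,e')$. Since $\mathcal K$ is compact and convex, the minimax theorem (Sion 1958) allows us to exchange the minimum and the maximum. This gives

$$\hat w(x)=\max\{\Delta(x):(\Delta,e,e')\in\mathcal K,\ \hat A\Delta=e+e'\}. \tag{B.7}$$

**Width.** Take any triple feasible in (B.7), and suppose that $\varepsilon=\|\Delta\|_\infty\ge\Lambda N^{-\beta}$. By symmetry, we may assume that $\Delta(s^*,a^*)=\varepsilon$ for some $(s^*,a^*)$. Put

$$D_B=\Delta(x_B)-\varepsilon/2 .$$

By (B.1), replacing $\Delta$ with its values at the cell centers changes $\hat A\Delta$ by at most $\varepsilon/(8H)$. Also $\varrho\le\varepsilon/(8H)$. Subtracting the constant $\varepsilon/2$ lowers the Bellman residual by $\varepsilon/(2H)$. Hence

$$D-\gamma\hat PD\le e+\frac\varepsilon{8H}+\frac\varepsilon{8H}-\frac\varepsilon{2H}\le e,\qquad D\le\frac\varepsilon2.$$

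By (B.6), Proposition 3.4 applies with $t=\varepsilon/2$ and $q=2\kappa$. It yields

$$\lambda\Big\{B:\Delta(x_B)\ge\varepsilon-\frac\varepsilon{2q}\Big\}\le\frac{144H^2z^2}{\varepsilon^2}. \tag{B.8}$$

By Lemma B.1, the set on the left contains every cell with action $a^*$ whose center is within

$$h=c\,\varepsilon^{1/p}q^{-1/\nu}$$

of $s^*$, where $c$ is also small enough that $h\le1/2$. Since $q\lesssim H$ and $\nu\ge\nu_1$, we have $h\gtrsim\Lambda^{1/p}\ell$. Taking $\Lambda$ large gives $h\ge\sqrt d\,\ell$. These cells then cover the ball of radius $h/2$ around $s^*$, so their $\lambda$-mass is at least $cNh^d$ by (B.4). Inserting this in (B.8) gives

$$\varepsilon^{2+d/p}\lesssim H^2\kappa^{d/\nu}z^2/N .$$

Combining this with the case $\varepsilon<\Lambda N^{-\beta}$, we obtain from (B.7) that

$$\max_x\hat w(x)\lesssim N^{-\beta}+(H^2\kappa^{d/\nu}z^2/N)^\beta\lesssim(H^2\kappa^{d/\nu}z^2/N)^\beta .$$

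Finally, $z^2\lesssim\log N$ for the SCR, and $z^2\lesssim1$ for its pointwise version. ∎

### B.4 Proof of Corollary 3.3

The upper bounds are Theorem 3.2. For the lower bound on $W_N$, take

$$\varepsilon=c'\,(H^2\kappa^{d/\nu}N^{-1}\log N)^\beta$$

with $c'$ a small constant. By (3.3), $H^2\kappa^{d/\nu}\log N\lesssim N^\beta$. So for $N\ge N_0$ we have $\varepsilon\le\varepsilon_0$ and $\log(1/\varepsilon)\gtrsim\log N$, and (3.2) holds when $c'$ is small enough.

By Theorem 3.1, there is a problem in the class on which every honest SCR has width at least $\varepsilon$ with probability at least $7/8-2\alpha>\alpha$. Hence $W_N\ge\varepsilon$. The lower bound on $W_N^{\rm pt}$ follows in the same way, without the logarithm. ∎
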